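\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\sm}{\setminus}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\exc}{\operatorname{exc}_2}
\newcommand{\rex}{\operatorname{rex}_2}
\newcommand{\ngw}{\operatorname{ngw}}
\newcommand{\rctr}{\operatorname{rctr}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\cF}{\mathcal F}
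\newcommand{\cX}{\mathcal X}

\title{Binary Affine Optimization without Nearly-Graphic Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\textbf{Abstract}: Fang, Shao and Wu proved that binary affine
optimization is fixed-parameter tractable (FPT) when the input includes a
nearly-graphic certificate of small rank, and asked how to find such
certificates. We give a deterministic FPT algorithm that needs no certificate.
Its parameter, the \emph{nearly-graphic width}, is at most the optimal
certificate rank and at most the branch-width, and can be arbitrarily smaller
than both. We also answer their question for both of their parameters. A
certificate of minimum support size $k$ can be found in time $2^{O(k^3)}$ times
a polynomial. If the minimum rank is $\rho$, a certificate of rank at most
$\rho(\rho+3)/2$ can be found in FPT time, whereas no constant-factor FPT
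approximation exists unless $\mathrm{FPT}=\mathrm{W}[1]$. As an application,
Max-Lin$_2$ on graphs is FPT parameterized by contraction rank.}

\section{Introduction}

Syndrome decoding, MaxCut and signed frustration are all instances of the
following problem. Our notation is collected at the end of this section.

\begin{problem}[binary affine optimization, or BAO]
The input consists of $A\in\Ftwo^{r\times m}$, $b\in\Ftwo^r$ and
$\Delta\in\R^m$. Among all $x\in\Ftwo^m$ with $Ax=b$, find one minimizing the
real number $\Delta^{\mathsf T}x$, or report that there is none.
\end{problem}

BAO is NP-hard \cite{BMT}. If no column of $A$ has more than two nonzero
entries, it is a minimum-weight $T$-join problem and can be solved in polynomial
time \cite{EJ}. Fang, Shao and Wu \cite{FSW} measure the distance from this case
as follows.

\begin{definition}[\cite{FSW}]
A nearly-graphic certificate for $A$ consists of $U\in\GL(r,2)$ and
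$J\subseteq[m]$ such that all columns of $UA$ outside $J$ have Hamming weight at
most two. The minimum of $|J|$ over all certificates is $\exc(A)$, and the
minimum of $\rank(A_J)$ is $\rex(A)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.6]{FSW}}]\label{thm:old}
Given a nearly-graphic certificate $(U,J)$, BAO can be solved in time
$2^{\rank(A_J)}N^{O(1)}$, where $N=\max\{r,m\}$.
\end{theorem}

Finding an optimal or nearly optimal certificate is the first open problem
listed in the conclusion of \cite{FSW}. That paper finds one for Max-Lin$_2$ on
graphs with the parameter $\exc$, where the task is the Planar Contraction
problem, shown to be FPT by Golovach, van 't Hof and Paulusma \cite{GHP}.
Related work also takes the nearby graph as part of the input. This is so for
the algorithms on low-rank perturbations of graphic matroids by Geelen and
Kapadia \cite{GK} and by Fomin, Golovach, Lokshtanov, Saurabh and Zehavi
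\cite{FGLSZ}. In another direction, Kashyap \cite{Kashyap} treats the decoding
of codes assembled from graphic codes and finitely many others by sums of order
at most three.

We remove the certificate from Theorem~\ref{thm:old} and at the same time
decrease the parameter. Put $E=[m]$. For $P\subseteq E$, let $\spn P$ be the
span of the columns in $P$, and let
\[
\lambda(P)=\dim\bigl(\spn P\cap\spn{E\sm P}\bigr).
\]
Call $P$ \emph{graphic} if row operations can bring all its columns to Hamming
weight at most two. A certificate provides one graphic set that is cut off by
columns of small rank. Our parameter allows any number of such sets, arranged
along a tree.

\begin{definition}[nearly-graphic width]\label{def:width}
A set $Y\subseteq E$ is $w$-certified if it is graphic and there is
$S\subseteq E\sm Y$ with $\rank(A_S)\le w$ and
$\spn Y\cap\spn{E\sm(Y\cup S)}=0$. The nearly-graphic width $\ngw(A)$ is the
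least $w$ for which there are a tree of maximum degree at most three and a
partition of $E$ indexed by its leaves such that
\begin{itemize}
\item every part is a single column or is $w$-certified, and
\item for every edge of the tree, the union $P$ of the parts on one side
satisfies $\lambda(P)\le w$.
\end{itemize}
\end{definition}

If only single columns are allowed as parts, this is the branch-width of $A$,
up to the customary additive constant. In Appendix~\ref{app:separation} we check
that
\[
\ngw(A)\le\rex(A)\le\exc(A),
\]
and that $\ngw(A)$ can stay bounded while $\rex(A)$ and the branch-width both
tend to infinity. Our main result is the following.

\begin{theorem}\label{thm:main}
Given only $(A,b,\Delta)$, BAO can be solved in time
$2^{O(\ngw(A)^6)}N^{O(1)}$. In particular, it can be solved in time
$2^{O(\rex(A)^6)}N^{O(1)}$.
\end{theorem}

The proof rests on algorithms that find certificates.

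\begin{theorem}\label{thm:certificates}
Let $k=\exc(A)$ and $\rho=\rex(A)$. Given only $A$, one can compute
\begin{enumerate}
\item[(1)] a certificate $(U,J)$ with $|J|=k$ in time $2^{O(k^3)}N^{O(1)}$;
\item[(2)] a certificate $(U,J)$ with $\rank(A_J)\le\rho(\rho+3)/2$ in time
$2^{O(\rho^6)}N^{O(1)}$.
\end{enumerate}
\end{theorem}

In matroid language, part (1) says that deleting $k$ elements from a binary
matroid to make it graphic is FPT. Planar Contraction is the special case in
which the matroid is cographic. Some loss in part (2) is unavoidable.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. For every constant $c\ge1$ and every
computable function $f$, no algorithm distinguishes $\rex(A)\le k$ from
$\rex(A)>ck$ in time $f(k)N^{O(1)}$.
\end{theorem}

Finally we consider weighted Max-Lin$_2$ on a graph $G$, which includes MaxCut
and signed frustration with real weights. The \emph{contraction rank}
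$\rctr(G)$ is the minimum of $|P|-c(G-P)+c(G)$ over all edge sets $P$ with $G/P$
planar, where $c$ counts components. It is at most the contraction distance,
which is the parameter of \cite[Theorem 1.8]{FSW}, and it can be arbitrarily
smaller \cite[Appendix D]{FSW}.

\begin{theorem}\label{thm:graphs}
Weighted Max-Lin$_2$ on a graph $G$ can be solved, with no further input, in
time $2^{O(\rctr(G)^3)}(|V(G)|+|E(G)|)^{O(1)}$.
\end{theorem}

We now outline the method. By iterative compression \cite{RSV}, we may assume
that all columns outside a set of small rank are the edges of a known graph. The
difficulty is that deleting a few edges may allow this graph to be rearranged in
many places. Lemmas~\ref{lem:structure} and~\ref{lem:exchange} are the new
ingredients that handle this. Seen from a highly connected set of vertices,
everything that matters lies behind a small separator. Moreover, the parts of a
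solution that are away from certain terminal vertices act only through a
subspace of small dimension, so they can be exchanged for precomputed ones.

The surrounding framework is borrowed. We use recursive understanding
\cite{KT,CCHPP}, which \cite{FGLSZ} already applied to cuts with parity
conditions, the boundary splitting of Robertson and Seymour \cite{RS}, and
important separators \cite{Marx,CLL}. Definition~\ref{def:width} is modelled on
$\mathcal H$-treewidth \cite{EGHK}. Passing from a deletion algorithm to such a
width parameter follows the plan of Jansen, de Kroon and W\l odarczyk \cite{JKW}
for graphs. We carry it out within the branch-width algorithm of Oum and Seymour
\cite{OS}.

\paragraph{Paper organization}
Section~\ref{sec:graphic} collects tools on graphic sets.
Section~\ref{sec:compression} solves the compression problem.
Sections~\ref{sec:certificates}, \ref{sec:width} and~\ref{sec:maxlin} prove
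Theorems~\ref{thm:certificates}, \ref{thm:main} and~\ref{thm:graphs}, in this
order. The appendices contain a deferred proof, the proof of
Theorem~\ref{thm:hard}, and the comparison of parameters.

\paragraph{Basic assumptions}
\begin{itemize}
\item Linear algebra is over $\Ftwo$. We identify an index with its column.
Sets of vectors are indexed families, so a vector may occur several times. The
function $\lambda$ is symmetric and submodular, and $\lambda(P)\le\rank(A_P)$.
The support of a subspace is the union of the supports of its vectors.
\item Graphs may have loops and parallel edges. For an edge set $P$ of $G$, let
$V(P)$ be the set of its ends, and let $\bd_G(P)$ be the set of vertices
incident both with $P$ and with an edge outside $P$. For a vertex set $S$, let
$\nb(S)$ be the set of its neighbors outside $S$. We identify a component with
its vertex set, and a vertex with its unit vector.
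\item All algorithms are deterministic. Arithmetic operations and comparisons
on weights have unit cost.
\end{itemize}

\section{Graphic sets and realizations}\label{sec:graphic}

A \emph{realization} of a set $Y$ of vectors is a graph $G$ with edge set $Y$ in
which a subset of $Y$ is Eulerian (all degrees are even) exactly when it sums to
zero. In polynomial time one can find a realization or decide that there is none
\cite{Tutte,BW}.

\begin{lemma}\label{lem:realization}
A set $Y\subseteq E$ is graphic if and only if it has a realization. In that
case a certificate $(U,E\sm Y)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
If the columns of $UA_Y$ have weight at most two, appending the sum of all rows
gives the incidence matrix of a realization. Conversely, glue the components of
a realization at one vertex and delete one row of the incidence matrix. The
resulting matrix has independent rows and the same kernel as $A_Y$. After
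padding with zero rows it therefore equals $UA_Y$ for some invertible $U$, which
Gaussian elimination finds.
\end{proof}

Being graphic is preserved by taking subsets, by adding zero vectors or copies
of present vectors, and by passing to the quotient by the span of a subset
(contraction). The union of two graphic sets whose spans meet only in $0$ is
graphic. By making the blocks vertex-disjoint, every graphic set of nonzero
vectors can be realized without cut vertices and without isolated vertices.

If $G$ realizes $Y$, then sending each edge $uv$ to $u+v$ identifies $\spn Y$
with the space of vectors in $\Ftwo^{V(G)}$ that have even weight on every
component. We call these \emph{$G$-coordinates}. A vector of $\spn Y$ that has
weight two in $G$-coordinates can be added to $G$ as a new edge.

\begin{lemma}\label{lem:basic}
Let $G$ realize a set $Y$ of nonzero vectors, let $P\subseteq Y$, and let $H$ be
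any realization of $P$.
\begin{enumerate}
\item[(1)] If any two edges of $H$ lie on a common cycle, then $P$ forms a
connected subgraph of $G$.
\item[(2)] If $u,v$ are joined by three internally disjoint paths in $H$, then
the vector with $H$-coordinates $u+v$ has weight two in $G$-coordinates.
\item[(3)] If $G$ has no cut vertex and $P$ forms a connected subgraph of $G$,
then $|\bd_G(P)|\le2\dim(\spn P\cap\spn{Y\sm P})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cycles of a realization are the minimal nonempty sets summing to zero, so
they do not depend on the realization. This gives (1).

For (2), let the paths be $P_1,P_2,P_3$. In $G$ their union has exactly the
three cycles $P_i\cup P_j$, and any two of its edges lie on one of them. Hence
it is a theta graph, and its branches are the pairwise intersections of these
cycles. So $P_1$ is a path in $G$ as well, and its sum has weight two.

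For (3), let $R$ be a component of the subgraph formed by $Y\sm P$ that shares
$\beta\ge1$ vertices with $P$. As $G$ has no cut vertex, $\beta\ge2$. The
even-weight vectors on these $\beta$ vertices form a subspace of
$\spn P\cap\spn{Y\sm P}$ of dimension $\beta-1\ge\beta/2$. Different components
$R$ give subspaces with disjoint supports.
\end{proof}

For a realization $H$ and $B\subseteq V(H)$, let $\Gamma(H,B)$ be the set of
vectors $u+v$, where $u\ne v$ are vertices of $B$ in the same component of $H$.

\begin{lemma}[gluing]\label{lem:gluing}
Let $H$ realize $R$, let $B\subseteq V(H)$ and $\Gamma=\Gamma(H,B)$. Let $P$ be
another set of vectors with $\spn P\cap\spn R\subseteq\spn\Gamma$. If
$P\cup\Gamma$ is graphic, then so is $P\cup R$.
\end{lemma}

\begin{proof}
Let $G'$ realize $P\cup\Gamma$. Partition $B$ into sets $B_j$ according to the
components of $H$. Discarding singletons, we may assume $|B_j|\ge2$. Fix
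$u\in B_j$. In $G'$ the edges $u+v$, $v\in B_j\sm\{u\}$, form a forest, and any
two of them, $u+v$ and $u+v'$, form a triangle with $v+v'$. Hence they form a
star, and there is an injection $\iota_j:B_j\to V(G')$ such that every edge
$v+v'$ with $v,v'\in B_j$ joins $\iota_j(v)$ and $\iota_j(v')$.

Form $G''$ from the disjoint union of $G'-\Gamma$ and $H$ by identifying each
$v\in B_j$ with $\iota_j(v)$. Let $P'\subseteq P$ and $R'\subseteq R$. If
$P'\cup R'$ is Eulerian in $G''$, then all odd-degree vertices of $R'$ in $H$
lie in $B$, so the sum of $R'$ lies in $\spn\Gamma$. If $P'\cup R'$ sums to
zero, the same holds by hypothesis. In either case we may replace $R'$ by a
subset of $\Gamma$ with the same sum, and this changes no degree parity. Since
$G'$ is a realization, $P'\cup R'$ is Eulerian in $G''$ exactly when it sums to
zero.
\end{proof}

The next lemma shows that few partial solutions need to be kept on one side of
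a separation of small order. It is proved in Appendix~\ref{app:pruning}.

\begin{lemma}[pruning]\label{lem:pruning}
There is a computable function $\tau(d)=2^{O(d^2)}$ with the following property.
Given $P\subseteq E$ with $\lambda(P)\le d$ and a family $\cX$ of subsets of
$P$, one can compute in time $2^{O(d^2)}|\cX|N^{O(1)}$ a subfamily $\cX'$ of at
most $\tau(d)$ sets such that, whenever $X\in\cX$, $R\subseteq E\sm P$ and
$(P\sm X)\cup R$ is graphic, there is $X'\in\cX'$ with $|X'|\le|X|$ for which
$(P\sm X')\cup R$ is graphic.
\end{lemma}

\section{FPT algorithm for compression}\label{sec:compression}

\begin{theorem}\label{thm:compression}
Let $Y\subseteq E$ be graphic, and let $h\ge\max\{1,k,\lambda(Y)\}$. In time
$2^{O(h^3)}N^{O(1)}$ one can find $X\subseteq Y$ such that $|X|\le k$ and
$E\sm X$ is graphic, or decide that there is no such set.
\end{theorem}

We call such a set $X$ a \emph{solution}. Zero columns play no role, and we
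discard them. Throughout this section, $F=E\sm Y$, and $G=(V,Y)$ is a
realization without cut vertices or isolated vertices. Coordinates, $\bd$ and
$\nb$ refer to $G$ unless stated otherwise. For $S\subseteq V$, let $Y_S$ be the
set of edges with an end in $S$. For $X\subseteq Y$, put
\[
D(X)=\spn{Y\sm X}\cap\spn F .
\]
This is a subspace of $D=D(\varnothing)$, which has dimension at most $h$.

Put $s=9h$. Given $K\subseteq V$, call a vertex set \emph{large} if it contains
more than half of $K$. Call $K$ \emph{linked} if $G-B$ has a large component for
every $B\subseteq V$ with $|B|\le s$.

\subsection{Solutions near a linked set}

\begin{lemma}[structure]\label{lem:structure}
Let $K$ be linked and let $X$ be a solution. Put $H=G-X$ and $Z=\supp D(X)$.
There are a nonempty set $C\subseteq V$ and sets $B\subseteq C$ and
$L\subseteq V\sm C$ such that
\begin{enumerate}
\item[(1)] any two vertices of $C$ are joined by three internally disjoint paths
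in $H$;
\item[(2)] $|B|\le s$, $\nb(L)\subseteq B$, and $V\sm(L\cup B)$ is large;
\item[(3)] $Z\cup V(X)\subseteq L\cup B$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|B'|\le8h$, then $H-B'$ has a large component, as we see by adding to $B'$
one end of each edge of $X$.

We first pick the $3$-connected component of $H$ that $K$ points to. Call
$C\subseteq V$ \emph{central} if every component of $H-C$ has at most two
neighbors in $H$ and is not large. The set $V$ is central. Let $C$ be a minimal
central set, so that $|C|>8h$. Let $T$ be the simple graph on $C$ in which $u,v$
are adjacent if $H$ has a $u$--$v$ path with no inner vertex in $C$.

Suppose that $T-B'$ is disconnected for some $B'\subseteq C$ with $|B'|\le2$.
Let $R$ be the large component of $H-B'$. Then $C\cap R$ lies in one component
of $T-B'$, so $C'=(C\cap R)\cup B'$ is a proper subset of $C$. Every component
of $H-C'$ is a component of $H-C$, or a component of $H-B'$ other than $R$. Thus
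$C'$ is central, a contradiction. So $T$ is $3$-connected. Each component of
$H-C$ accounts for at most one edge of $T$, so $H$ contains a subdivision of
$T$. This proves (1).

Let $H_0$ be the block of $H$ containing $C$, let $Y_0$ be its edge set, and put
$Y'=Y\sm(X\cup Y_0)$. Then $\spn{Y\sm X}=\spn{Y_0}\oplus\spn{Y'}$. It follows
that $\dim(\spn{Y_0}\cap\spn{Y\sm Y_0})\le|X|\le h$. It also follows that
\[
D_0=\spn{Y_0}\cap\spn{Y'\cup F}
\]
is the projection of $D(X)$ onto the summand $\spn{Y_0}$, so $\dim D_0\le h$.
Let $G^*$ be a realization of $E\sm X$ without cut vertices. By
Lemma~\ref{lem:basic}(1) and (3),
\[
|\bd_G(Y_0)|\le2h,\qquad|\bd_{G^*}(Y_0)|\le2h .
\]

Partition $Y_0$ into \emph{pieces}: a piece is an edge with both ends in $C$, or
the set of edges of $H_0$ with an end in a given component of $H_0-C$. Since $C$
is central and $H_0$ is $2$-connected, every piece has exactly two vertices in
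$C$, its \emph{attachments}. Moreover, each edge of a piece lies on a path
within the piece between the attachments.

For each vertex of $\bd_G(Y_0)$, mark one piece incident with it in $G$. For
each vertex of $\bd_{G^*}(Y_0)$, mark one piece incident with it in $G^*$. Let
$M$ be the union of the marked pieces and $B$ the set of their attachments. Then
$|B|\le8h$.

Let $\Gamma=\Gamma(H,B)$, which is a complete graph on $B$. By (1) and
Lemma~\ref{lem:basic}(2), its vectors can be added to $G^*$ as edges. In
$H+\Gamma$, any two edges of $M\cup\Gamma$ lie on a cycle within $M\cup\Gamma$.
Hence $M\cup\Gamma$ is connected in $G^*+\Gamma$, where it is incident with all
of $\bd_{G^*}(Y_0)$. In $G^*$-coordinates every vector of $D_0$ has even weight
and is supported on $\bd_{G^*}(Y_0)$. Therefore
$D_0\subseteq\spn{M\cup\Gamma}$. Returning to $G$-coordinates, we get
$\supp D_0\subseteq V(M)$, and so $Z\subseteq V(M)\cup V(Y')$.

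Put $Y_1=M\cup Y'\cup X$ and $L=V(Y_1)\sm B$. Then (3) holds. By the marking,
every vertex of $V(Y_1)$ that belongs to $H_0$ lies in a marked piece. Thus a
vertex of $L$ is outside $H_0$, or is a vertex of a marked piece other than its
attachments. In both cases it is not in $C$, and all its edges are in $Y_1$. So
$L\cap C=\varnothing$ and $\nb(L)\subseteq B$. Finally, the large component of
$H-B$ meets $C$, because $C$ is central. It is therefore not contained in $L$,
and hence is disjoint from $L$. This proves (2).
\end{proof}

A solution may contain edges far from $Z$, since deleting a cut anywhere can
make $D(X)$ smaller. The next lemma says that this is their only effect.

\begin{lemma}[exchange]\label{lem:exchange}
Let $X,H,Z,C$ be as in Lemma~\ref{lem:structure}. For each component $S$ of
$G-C$, put $X_S=X\cap Y_S$ and choose $X'_S\subseteq Y$ with $D(X'_S)=D(X_S)$,
subject to $X'_S=X_S$ if $S$ meets $Z$. Let $X'$ be the union of the sets
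$X'_S$. Then $E\sm X'$ is graphic.
\end{lemma}

\begin{proof}
We first show that $D(X')\subseteq D(X)$. Let $y\in D(X')$, so that
$y\in D(X_S)$ for every $S$. A component of $H$ that avoids $C$ lies in some $S$
and is a component of $G-X_S$. Hence $y$ has even weight on it. Only one
component of $H$ meets $C$, and $y$ has even total weight. So $y$ has even
weight on every component of $H$, which gives $y\in D(X)$.

Choose a linear map $\phi$ on $\spn F$ with kernel $D(X)$. Append the
coordinates $\phi(e)$ to each $e\in F$, obtaining a set $\widetilde F$, and
append zeros to the vectors of $Y$. Then
\begin{equation}\label{eq:lift}
\spn{\widetilde F}\cap\spn Y=D(X).
\end{equation}
If a subset of $(Y\sm X)\cup F$ or of $(Y\sm X')\cup F$ sums to zero, then its
part in $F$ sums to a vector of $D(X)=\ker\phi$. So replacing $F$ by
$\widetilde F$ does not change the linear dependencies in either of these sets.
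Hence $(Y\sm X)\cup\widetilde F$ is graphic, and it suffices to show that
$(Y\sm X')\cup\widetilde F$ is graphic.

Let $S_0$ be the union of the components of $G-C$ that meet $Z$. Put
\[
\Gamma=\Gamma(H,C),\qquad P=\widetilde F\cup(Y_{S_0}\sm X),\qquad
R=(Y\sm Y_{S_0})\cup\Gamma .
\]
By Lemma~\ref{lem:basic}(2), $\Gamma$ can be added to a realization of
$(Y\sm X)\cup\widetilde F$, so $P\cup\Gamma$ is graphic. The set $R$ is realized
by $G-S_0$ together with a complete graph on $C$.

Let $z\in\spn P\cap\spn R$, and write $z=y+y'$ with $y\in\spn{\widetilde F}$ and
$y'\in\spn{Y_{S_0}}$. Then $y\in\spn Y$, so $\supp y\subseteq Z$ by
\eqref{eq:lift}. Thus both $y$ and $y'$ are supported on $S_0\cup C$. Since
$z\in\spn R$ vanishes on $S_0$, it is an even-weight vector supported on $C$,
that is, $z\in\spn\Gamma$. By Lemma~\ref{lem:gluing}, $P\cup R$ is graphic. It
contains $(Y\sm X')\cup\widetilde F$, because $X\cap Y_{S_0}\subseteq X'$.
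\end{proof}

Given $K$, a \emph{pocket} is a set $S\subseteq V$ with $|\nb(S)|\le s$ and
$|S\cap K|<|K|/2$.

\begin{lemma}[covering by pockets]\label{lem:pockets}
Given $K,Z\subseteq V$, one can compute in time $2^{|K|}4^sN^{O(1)}$ a family
$\cF(Z)$ of at most $2^{|K|}4^s$ pockets with the following property. If $L,B$
are disjoint sets satisfying Lemma~\ref{lem:structure}(2) and
$Z\subseteq L\cup B$, then some member of $\cF(Z)$ contains all components of
$G[L]$ that meet $Z$.
\end{lemma}

\begin{proof}
We use important separators \cite{Marx,CLL} in the following form. For
nonadjacent vertices $x,y$ of a graph, one can list, in time $4^s$ times a
polynomial, at most $4^s$ vertex separators of $x$ and $y$, each of size at most
$s$. For every such separator $B$ of size at most $s$, the component of $x$
after deleting $B$ is contained in the component of $x$ after deleting some
listed separator.

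For every large $K'\subseteq K$, add to $G$ a vertex $x$ adjacent to $Z$ and a
vertex $y$ adjacent to $K'$, and compute this list. For each listed separator,
put the component of $x$, without $x$ itself, into $\cF(Z)$. This set avoids
$K'$ and has at most $s$ neighbors, so it is a pocket. For
$K'=K\sm(L\cup B)$, the set $B$ separates $x$ from $y$, and the component of $x$
contains the required components of $G[L]$.
\end{proof}

\subsection{Reducing the set of candidates}

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
Call $Q\subseteq Y$ \emph{safe} if it contains a solution whenever one exists.
Put $d=3s+2+h$ and $q=h\tau(d)=2^{O(h^2)}$. We start with the safe set $Q=Y$,
and show how to find a smaller safe set whenever $|Q|>q$. Once $|Q|\le q$, we
test all its subsets of size at most $k$.

A \emph{region} is a set $P\subseteq Y$ with $|\bd(P)|\le3s+2$. It is
\emph{heavy} if $|P\cap Q|>q$. Every region has $\lambda(P)\le d$, because
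\[
\spn P\cap\spn{E\sm P}\subseteq\spn P\cap\bigl(\spn{Y\sm P}+D\bigr)
\]
and $\spn P\cap\spn{Y\sm P}$ is supported on $\bd(P)$.

It is enough to find a heavy region $P$ and a set $Q'\subseteq P\cap Q$ such
that
\begin{equation}\label{eq:goal}
|Q'|=2^{O(h^2)}\quad\text{and}\quad(Q\sm P)\cup Q'\text{ is safe}.
\end{equation}
Indeed, apply Lemma~\ref{lem:pruning} to the $2^{O(h^3)}$ subsets of $Q'$ of
size at most $k$, and let $Q''$ be the union of the sets it returns. Then
$(Q\sm P)\cup Q''$ is safe. It is smaller than $Q$, since $|Q''|\le q$.

To achieve \eqref{eq:goal}, start with the heavy region $P=Y$, and repeatedly
apply the first applicable step below, with $K=\bd(P)$. Each step either
finishes or replaces $P$ by a smaller heavy region.

Step 1. If $|P\cap Q|\le2q$, finish with $Q'=P\cap Q$.

Step 2. If $|K|\le3s$, remove any edge from $P$.

Step 3. Look for a partition $(V_1,B,V_2)$ of $V$ with no edge between $V_1$ and
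$V_2$, with $|B|\le s$, and with $|V_i\cap K|\le2|K|/3$ for $i=1,2$. This takes
one minimum cut computation for each of the $3^{|K|}$ ways to distribute $K$. If
there is such a partition, put $P_1=P\cap Y_{V_1}$ and $P_2=P\sm P_1$. Then
$\bd(P_i)\subseteq B\cup(V_i\cap K)$ has fewer than $|K|$ vertices, as $|K|>3s$.
So both $P_i$ are regions different from $P$. One of them is heavy, and it
replaces $P$.

Step 4. Now $K$ is linked. Otherwise, for some $B$ with $|B|\le s$, no component
of $G-B$ would be large, and the components could be grouped into sets $V_1,V_2$
as in Step 3. Compute $\cF(\{v\})$ for all $v\in V$, and $\cF(\supp D')$ for all
subspaces $D'\subseteq D$. For each pocket $S$ obtained,
$\bd(P\cap Y_S)\subseteq\nb(S)\cup(S\cap K)$ has fewer than $|K|$ vertices. So
$P\cap Y_S$ is a region different from $P$. If one of these regions is heavy, it
replaces $P$.

Step 5. Now the set $Q_S=Q\cap P\cap Y_S$ has at most $q$ elements for every
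pocket $S$ obtained in Step 4. Enumerate all subsets of size at most $k$ of all
these sets $Q_S$. For each subspace $D'\subseteq D$, \emph{store} a smallest
enumerated set $X'$ with $D(X')=D'$, if there is one. Finish with $Q'$ equal to
the union of
\begin{itemize}
\item the sets $Q_S$ with $S\in\cF(\supp D')$ for some subspace $D'\subseteq D$,
\item the sets $Q_S$ with $S\in\cF(\{v\})$ for some $v\in K$, and
\item the stored sets.
\end{itemize}

We verify \eqref{eq:goal} for Step 5. The size bound holds because $D$ has at
most $2^{h^2}$ subspaces and $|K|\le3s+2$. Let $X\subseteq Q$ be a solution, and
take $Z,C,B,L$ from Lemma~\ref{lem:structure}. For each component $S$ of $G-C$
we choose a set $X'_S\subseteq(Q\sm P)\cup Q'$ as in Lemma~\ref{lem:exchange}.
If $X_S=\varnothing$, take $X'_S=\varnothing$. Otherwise $S$ meets $V(X)$, so it
is a component of $G[L]$. There are two cases.

(1) $S$ meets $Z$ or $K$. By Lemma~\ref{lem:pockets}, $S$ lies in a member of
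$\cF(Z)$, or of $\cF(\{v\})$ for some $v\in K$. Hence $X_S\cap P\subseteq Q'$,
and we take $X'_S=X_S$.

(2) $S$ avoids $Z$ and $K$. Since $S$ is connected and avoids $\bd(P)$, the set
$Y_S$ is either disjoint from $P$ or contained in $P$. If it is disjoint, take
$X'_S=X_S$. If it is contained, pick $v\in S$. Then $S$ lies in a member of
$\cF(\{v\})$, so $X_S$ was enumerated in Step 5. Take $X'_S$ to be the set
stored for $D(X_S)$.

The sets $X_S$ are disjoint and $|X'_S|\le|X_S|$. By Lemma~\ref{lem:exchange},
the union of the $X'_S$ is a solution. This proves \eqref{eq:goal}.

The set $Q$ shrinks at most $m$ times, and each time at most $m$ steps are made.
Every step, and every application of Lemma~\ref{lem:pruning}, takes time
$2^{O(h^3)}N^{O(1)}$.
\end{proof}

\section{Finding nearly-graphic certificates}\label{sec:certificates}

Put $g(\rho)=\rho+\binom{\rho+1}2=\rho(\rho+3)/2$. The following lemma also
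records what is known when the search fails, which we need in
Section~\ref{sec:width}.

\begin{lemma}\label{lem:rank}
Given $P\subseteq E$ and $\rho\ge0$, in time $2^{O(\rho^6)}N^{O(1)}$ one can
find $J\subseteq P$ and establish one of the following outcomes.
\begin{enumerate}
\item[(a)] $\rank(A_J)\le g(\rho)$ and $P\sm J$ is graphic.
\item[(b)] $\rank(A_J)\le g(\rho)+1$, and there is a set $P'$ with
$J\subseteq P'\subseteq P$ such that $P'\sm J$ is graphic and
$\rex(A_{P'})>\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may keep only one copy of each nonzero column of $P$. In outcome (a) we then
add to $J$ all copies of its columns, which does not change its rank.

Insert the columns one at a time into an initially empty set $P'$. We maintain a
set $J\subseteq P'$ of rank at most $g(\rho)$ such that $Y=P'\sm J$ is graphic.
A new column is first put into $J$, which then has rank at most $h=g(\rho)+1$.
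For each of the at most $2^{\rho h}$ subspaces $W\subseteq\spn J$ of dimension
at most $\rho$, apply Theorem~\ref{thm:compression} to the columns
$Y\cup(J\sm W)$ with $k=\binom{\rho+1}2$. If some call returns a set $X$,
replace $J$ by $(J\cap W)\cup X$, which has rank at most $g(\rho)$, and go on.
If all columns get inserted, we have outcome (a).

If all calls fail for some column, we claim that (b) holds. Suppose instead that
$P'\sm J^*$ is graphic and $\rank(A_{J^*})\le\rho$. In a realization of $Y$, the
edges of $J^*\cap Y$ form a simple graph of rank at most $\rho$. There are
therefore at most $\binom{\rho+1}2$ of them. So $J^*\cap Y$ is a solution for
the call with $W=\spn{J\cap J^*}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificates}]
By Lemma~\ref{lem:realization}, it suffices to find $J$. Neither $\exc$ nor
$\rex$ increases when columns are deleted.

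(1) Try $k=0,1,2,\dots$ in turn. Insert the columns one at a time into a set
$P'$, maintaining $J\subseteq P'$ such that $|J|\le k$ and $Y=P'\sm J$ is
graphic. A new column is first put into $J$. For every $J'\subseteq J$ with
$|J'|\le k$, apply Theorem~\ref{thm:compression} to the columns $P'\sm J'$, with
budget $k-|J'|$ and $h=k+1$. If a call returns $X$, replace $J$ by $J'\cup X$.
If $P'\sm J^*$ is graphic and $|J^*|\le k$, then the call with $J'=J\cap J^*$
succeeds. So the first $k$ for which all columns get inserted is $\exc(A)$.

(2) Apply Lemma~\ref{lem:rank} with $P=E$ and $\rho=0,1,2,\dots$ until outcome
(a) occurs. This happens at the latest for $\rho=\rex(A)$.
\end{proof}

\section{FPT algorithm with nearly-graphic width}\label{sec:width}

For $R\subseteq E$ and $X\subseteq R$, put
\[
\mu_R(X)=\min\{\lambda(X'):X\subseteq X'\subseteq R\}.
\]
This function is monotone and submodular, and $\mu_R(X)\le|X|$. As in \cite{OS},
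it is therefore the rank function of a matroid on $R$, of total rank
$\lambda(R)$. It can be evaluated in polynomial time by submodular function
minimization \cite{Schrijver}. If $X$ is closed in this matroid, then the
minimum can only be attained at $X'=X$, so $\mu_R(X)=\lambda(X)$.

\begin{lemma}[splitting]\label{lem:split}
Let $w\ge\max\{1,\ngw(A)\}$ and $\theta=(2w+1)(g(w)+1)+1$. Let $P\subseteq E$ be
a non-graphic set with $\lambda(P)\le\theta$. In time $2^{O(w^6)}N^{O(1)}$ one
can partition $P$ into two nonempty sets, each of which either has
$\lambda\le\theta$, or is graphic and has $\lambda\le2\theta$.
\end{lemma}

\begin{proof}
If $\lambda(P)<\theta$, split off any one column. So assume
$\lambda(P)=\theta$, and compute a basis $K$ of the matroid $\mu_{E\sm P}$. Then
$|K|=\theta$. For every $X\subseteq E$ we have
$\lambda(P\cup X)=\lambda((E\sm P)\sm X)\ge|K\sm X|$, so submodularity gives
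\begin{equation}\label{eq:uncross}
\lambda(P\cap X)\le\lambda(X)+|K\cap X| .
\end{equation}
Using at most $2^\theta$ submodular minimizations, look for $X\subseteq E$ with
$\lambda(X)\le w$ and $w<|K\cap X|<\theta-w$. If there is one, then
\eqref{eq:uncross}, applied to $X$ and to $E\sm X$, shows that $P\cap X$ and
$P\sm X$ both have $\lambda<\theta$. Neither equals $P$, so we return them.

Otherwise consider, for the analysis only, a tree as in
Definition~\ref{def:width}. Each of its edges has a side containing at most $w$
elements of $K$. Direct the edge away from that side. Some node has no outgoing
edge, and it is a leaf because $\theta>3w$. Its part $Y^*$ contains all but at
most $w$ elements of $K$. So $Y^*$ is not a single column, and it is
$w$-certified by some set $S$. By \eqref{eq:uncross}, the set $X^*=P\sm Y^*$
satisfies $\lambda(X^*)\le2w$.

The algorithm now works in the matroid $\mu=\mu_P$. Let $F$ be the closure of
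$\varnothing$. In each round, apply Lemma~\ref{lem:rank} to $P\sm F$ with
$\rho=w$, and replace $F$ by the closure of $F\cup J$. This raises $\mu(F)$ by
at most $\lambda(J)\le g(w)+1$. Stop after the first round with outcome (a).

We claim that $J$ meets $X^*$ in every round with outcome (b). If not, then
$J\subseteq Y^*$. So $P'\sm(Y^*\cup S)$ is graphic, being a subset of $P'\sm J$.
The set $P'\cap Y^*$ is graphic too, and the spans of these two sets meet only
in $0$. Hence $P'\sm S$ is graphic, contrary to $\rex(A_{P'})>w$.

Consider $\Phi(F)=\mu(F\cup X^*)-\mu(F)$. It lies between $0$ and $2w$, and by
submodularity it does not increase when $F$ grows. In a round with outcome (b),
pick $e\in J\cap X^*$. Since $F$ is closed and $e\notin F$, we have
$\Phi(F\cup\{e\})=\Phi(F)-1$. So at most $2w$ rounds have outcome (b).

After at most $2w+1$ rounds, therefore, $P\sm F$ is graphic and
$\lambda(F)=\mu(F)<\theta$. The first fact gives $F\ne\varnothing$, and the
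second gives $F\ne P$. As
$\lambda(P\sm F)\le\lambda(P)+\lambda(F)\le2\theta$, we return $F$ and $P\sm F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Try $w=1,2,\dots$ in turn. Starting from $E$, which has $\lambda(E)=0$, split
non-graphic sets by the procedure of Lemma~\ref{lem:split}. Abandon $w$ if a
call needs more than $2w+1$ rounds. This cannot happen once $w\ge\ngw(A)$, and
every split that is returned has the stated properties, whatever the value of
$w$. We obtain a rooted binary tree of fewer than $2m$ subsets of $E$. Its
leaves are graphic, and all its sets have $\lambda\le2\theta=O(w^3)$.

Find $x^0$ with $Ax^0=b$, or report infeasibility. For each set $P$ in the tree,
put $D_P=\spn P\cap\spn{E\sm P}$, and for $y\in D_P$ define
\[
f_P(y)=\min\{\Delta_P^{\mathsf T}x_P:\ x_P\in\Ftwo^P,\ A_P(x_P+x^0_P)=y\}.
\]
The optimum of the BAO instance is $f_E(0)$. At a leaf, each value and a
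minimizer are found in polynomial time by Lemma~\ref{lem:realization} and
Theorem~\ref{thm:old}, with $J=\varnothing$. If $P$ has children $P_1,P_2$, then
\[
f_P(y)=\min\{f_{P_1}(y_1)+f_{P_2}(y_2):\ y_i\in D_{P_i},\ y_1+y_2=y\}.
\]
Indeed, given a feasible $x_P$, put $y_i=A_{P_i}(x_{P_i}+x^0_{P_i})$. Then
$y_1\in\spn{P_1}$ and $y_1=y+y_2\in\spn{E\sm P_1}$, so $y_1\in D_{P_1}$.
Likewise $y_2\in D_{P_2}$. Conversely, feasible vectors for $y_1$ and $y_2$
combine to a feasible vector for $y$. Thus all tables and an optimal $x$ are
computed in time $2^{4\theta}N^{O(1)}$.
\end{proof}

\section{\texorpdfstring{Max-Lin$_2$}{Max-Lin2} and contraction rank}
\label{sec:maxlin}

Weighted Max-Lin$_2$ asks for a vector $z=Mx+d$ minimizing
$\Delta^{\mathsf T}z$, where $M$, $d$ and $\Delta$ are given. This is BAO for
any matrix $A$ with $\ker A=\im M$, with $b=Ad$. The parameters $\exc$, $\rex$
and $\ngw$ depend only on $\ker A$. So Theorem~\ref{thm:main} applies to every
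instance of weighted Max-Lin$_2$, and the choice of $A$ does not matter.

For Max-Lin$_2$ on a graph $G$, the matrix $M$ is the transposed incidence
matrix, so $\ker A$ is the cut space of $G$. In this case $\rex(A)=\rctr(G)$
\cite[Theorems 5.3 and 5.8]{FSW}, and the quadratic loss in
Theorem~\ref{thm:certificates}(2) can be avoided.

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Put $\rho=\rctr(G)$. Let $E'$ contain one copy of each nonzero column of $A$.
There is $J\subseteq E'$ of rank at most $\rho$ such that $E'\sm J$ is graphic.
The kernel of $A_J$ is the cut space of $G'=G/(E\sm J)$. Since the columns of
$J$ are distinct and nonzero, $G'$ has no cut with one or two edges. So each
vertex of $G'$ meets either no non-loop edge or at least three. Hence the cut
space of $G'$ has dimension at most $2|J|/3$, and $|J|\le3\rank(A_J)\le3\rho$.

Apply Theorem~\ref{thm:certificates}(1) to $A_{E'}$, and add all copies of the
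columns it deletes. This gives a certificate for $A$ of rank at most $3\rho$.
Theorem~\ref{thm:old} completes the proof.
\end{proof}

\begin{remark}
For graphs, this counting argument could also be combined with the algorithm of
\cite{GHP}. That algorithm uses Courcelle's theorem, and does not give the
explicit bound in Theorem~\ref{thm:graphs}.
\end{remark}

\section{Conclusion and outlook}

BAO is FPT in the nearly-graphic width, and hence in $\rex$, with no certificate
in the input. The two nearly-graphic parameters behave differently: $\exc$ can
be computed exactly in FPT time, while $\rex$ has a quadratic FPT approximation
but, unless $\mathrm{FPT}=\mathrm{W}[1]$, no constant-factor one.

When a certificate of small rank is supplied, Theorem~\ref{thm:old} has a much
better dependence on that rank than our algorithm. We do not know whether BAO
can be solved in time $2^{O(\rex(A))}N^{O(1)}$ without one.
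Theorem~\ref{thm:hard} only shows that such an algorithm cannot begin by finding
a certificate of rank $O(\rex(A))$. It also remains open whether the quadratic
bound in Theorem~\ref{thm:certificates}(2) can be lowered, and whether
Theorem~\ref{thm:main} still holds if the parts in Definition~\ref{def:width}
are only required to be graphic.

\appendix

\section{Proof of Lemma~\ref{lem:pruning}}\label{app:pruning}

\begin{lemma}\label{lem:shared}
Let $P\cup R$ be graphic, where $P$ and $R$ are disjoint. Then $P\cup R$ has a
realization $G$ with $|\bd_G(P)|\le6\dim(\spn P\cap\spn R)$.
\end{lemma}

\begin{proof}
Choose $G$ with $B=\bd_G(P)$ as small as possible. Define a bipartite graph $T$
as follows. Its nodes are those components of the subgraph formed by $P$, and of
the subgraph formed by $R$, that meet $B$. Each vertex of $B$ is an edge of $T$
joining the two components that contain it. In $G$-coordinates,
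$\spn P\cap\spn R$ consists of the subsets of $B$ that meet each of these
components evenly. It is thus the cycle space of $T$.

No node of $T$ has degree one, since detaching that component at its only vertex
in $B$ would make $B$ smaller. Suppose that two adjacent nodes $L_1,L_2$ both
have degree two, say $L_1\cap B=\{x,y\}$ and $L_2\cap B=\{y,z\}$. If $x\ne z$,
then $L_1\cup L_2$ meets the rest of $G$ exactly in $x$ and $z$. Reattach it
with $x$ and $z$ exchanged. This Whitney twist \cite{Whitney} preserves the
Eulerian edge sets. Afterwards one of the two vertices is incident only with
$P$, and the other only with $R$, contrary to the choice of $G$. So $x=z$, and
$L_1,L_2$ form a component of $T$ with two edges and cycle rank one.

In every other component of $T$, each edge $LL'$ satisfies
$1/\deg L+1/\deg L'\le5/6$. Summing over the edges, the number of nodes is at
most $5/6$ times the number of edges. Hence in every component the cycle rank is
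at least one sixth of the number of edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pruning}]
Put $D_P=\spn P\cap\spn{E\sm P}$. A \emph{template} consists of a subspace
$D_1\subseteq D_P$, a partition $\Pi$ of $[\ell]$ for some $\ell\le6d$, and a
linear map $\psi:D_1\to\Ftwo^\ell$. Let $\Gamma_\Pi$ be the set of weight-two
vectors in $\Ftwo^\ell$ that are supported within a class of $\Pi$. A set
$P_1\subseteq P$ \emph{fits} the template if the vectors $(e,0)$, $e\in P_1$,
and $(0,\gamma)$, $\gamma\in\Gamma_\Pi$, form a graphic set in
\[
\bigl(\Ftwo^r\oplus\Ftwo^\ell\bigr)\big/\{(y,\psi(y)):y\in D_1\}.
\]
This can be tested in polynomial time. For every template and every subspace
$D_2\subseteq D_P$, put into $\cX'$ a smallest $X\in\cX$ such that $P\sm X$ fits
the template and $\spn{P\sm X}\cap D_P=D_2$, if there is one. The number of
these choices is at most $\tau(d)=2^{8d^2}(6d+1)^{6d+1}$.

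Now let $X\in\cX$ and $R\subseteq E\sm P$, with $(P\sm X)\cup R$ graphic. Take a
realization $G$ of this set from Lemma~\ref{lem:shared}, and identify
$B=\bd_G(R)$ with $[\ell]$, where $\ell\le6d$. Let $H$ be the subgraph formed by
$R$, and let $\Gamma=\Gamma(H,B)$. Consider the template in which
$D_1=\spn{P\sm X}\cap\spn R$, the partition $\Pi$ is given by the components of
$H$, and $\psi$ gives $G$-coordinates. We have
$D_1\subseteq\spn\Gamma\subseteq\spn R$.

Suppose that $P_1\subseteq P$ satisfies $\spn{P_1}\cap\spn R=D_1$. A subset of
$P_1\cup\Gamma$ then sums to zero exactly when its part in $P_1$ sums to some
$y\in D_1$ and its part in $\Gamma$ has sum $\psi(y)$ in $G$-coordinates. These
are also the dependencies in the quotient above. So $P_1$ fits the template if
and only if $P_1\cup\Gamma$ is graphic.

In particular $P\sm X$ fits, since $\Gamma$ can be added to $G$ as edges. Let
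$X'$ be the set kept for this template and for $D_2=\spn{P\sm X}\cap D_P$. Then
$|X'|\le|X|$ and $\spn{P\sm X'}\cap\spn R=D_2\cap\spn R=D_1$. Hence
$(P\sm X')\cup\Gamma$ is graphic. By Lemma~\ref{lem:gluing}, so is
$(P\sm X')\cup R$.
\end{proof}

\section{Hardness of approximating the non-graphic rank}\label{app:hard}

A 2CSP instance has $n$ variables, a finite alphabet, and constraints, each of
which lists the allowed pairs of values for two distinct variables. An
assignment of lists of values to the variables \emph{satisfies} the instance if
every constraint has an allowed pair taken from the two lists. We use the
following theorem, conjectured by Guruswami, Ren and Sandeep \cite{GRS}.

\begin{theorem}[Liu, Chen, Li, Lin and Zheng \cite{LCLLZ}]\label{thm:baby}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $\gamma>1$ be a constant. No
algorithm that is FPT in $n$ distinguishes satisfiable 2CSP instances from those
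that cannot be satisfied by lists of total size at most $\gamma n$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $c$ is an integer. Take a 2CSP instance with $p\ge1$
constraints. Intersecting the constraints on the same pair of variables
preserves both cases of Theorem~\ref{thm:baby}, so we may assume $p\le n^2$. Put
$k=2np$ and $t=ck$.

Construct a graph $G$ as follows. Its \emph{hubs} are the triples $(x,a,i)$,
where $x$ is a variable, $a$ is a value and $i\in[p]$, together with a set
$\Omega$ of $2t+4$ further vertices. The hubs form a complete graph. For each
constraint $j$, on variables $x,y$, and each allowed pair $(a,a')$, add two
\emph{$j$-vertices}. Each of them is adjacent exactly to the hubs $(x,a,i)$ and
$(y,a',i)$, $i\in[p]$. Let $z_j$ be the indicator vector of the set consisting
of $\Omega$ and all $j$-vertices. It has even weight.

The columns of $A$ are the incidence vectors of the edges of $G$ and, for all
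$j\in[p]$ and $l\in[t+1]$, a \emph{$j$-pair} of columns $e_{jl}$ and
$e_{jl}+z_j$. Here $e_{jl}$ is the unit vector of a new coordinate. The
construction takes polynomial time, and $k\le2n^3$.

Suppose the instance has a satisfying assignment. For each $j$, choose a
$j$-vertex $v_j$ for the pair of values it uses. Let $J$ consist of the edges at
$v_1,\dots,v_p$. These edges touch at most $p+np\le k$ vertices, so
$\rank(A_J)\le k$. In a subset of $E\sm J$ that sums to zero, the new
coordinates force each $j$-pair to be taken whole or not at all. The coordinate
$v_j$ then forces an even number of $j$-pairs. Thus $E\sm J$ is realized by the
disjoint union of $G-J$ and $p$ copies of $K_{2,t+1}$, and $\rex(A)\le k$.

Conversely, suppose that $E\sm J$ is graphic and $\rank(A_J)\le t$. The edges of
$G$ in $J$ touch a set $W$ of at most $2t$ vertices. Choose distinct
$u_1,\dots,u_4\in\Omega\sm W$, and fix $j$. Columns taken from different
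$j$-pairs are independent, so some $j$-pair $e_{jl},e_{jl}+z_j$ avoids $J$.

We claim that some $j$-vertex is isolated in $G-J$. Suppose not. Since $u_1$ is
still adjacent to all other hubs, the $j$-vertices and the hubs other than
$u_2,u_3,u_4$ induce a connected subgraph of $G-J$. Contract a spanning tree of
this subgraph, and contract $e_{jl}$. The column $e_{jl}+z_j$ becomes
$u_1+u_2+u_3+u_4$. Together with the six edges among $u_1,\dots,u_4$, it gives
seven distinct nonzero vectors of total rank three. But a simple graph of rank
three has at most six edges. This contradiction proves the claim.

Give each variable $x$ the list of all values $a$ with $(x,a,i)\in W$ for every
$i\in[p]$. By the claim, these lists satisfy the instance. Their total size is
at most $2t/p=4cn$. The result now follows from Theorem~\ref{thm:baby} with
$\gamma=4c$.
\end{proof}

\section{Comparison of parameters and unbounded separation}
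\label{app:separation}

\begin{proposition}
Every matrix satisfies $\ngw(A)\le\rex(A)\le\exc(A)$. There are matrices
$A^{(n)}$ with $\ngw(A^{(n)})\le3$ and $\rex(A^{(n)})\ge n$ whose branch-width
tends to infinity.
\end{proposition}

\begin{proof}
Let $(U,J)$ be a certificate of rank $\rho$. The set $E\sm J$ is
$\rho$-certified, with $S=J$. Use it and the single columns of $J$ as parts, on
any tree of maximum degree at most three. Every edge has a side contained in
$J$, and this side has $\lambda\le\rho$. This proves the first inequality. The
second follows from $\rank(A_J)\le|J|$.

Let $A^{(n)}$ be block diagonal, with one block equal to the incidence matrix of
$K_n$, and $n$ blocks each consisting of the seven nonzero vectors of $\Ftwo^3$.
The first block is $0$-certified. Take it as one part, and give each other block
its own subtree of single columns. This shows $\ngw(A^{(n)})\le3$. None of the
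$n$ small blocks is graphic, so every certificate contains a column of each, and
$\rex(A^{(n)})\ge n$.

In a tree whose parts are single columns, some edge has at least a third of the
edges of $K_n$ on each side, for $n\ge3$. A graph or its complement is
connected, so one side spans the whole first block. Hence $\lambda$ is at least
the rank of the edges of $K_n$ on the other side, which tends to infinity.
\end{proof}

The example need not stay block diagonal. Appending $t$ arbitrary columns raises
$\ngw$ by at most $t$, since they can be put on a new subtree and added to every
set $S$. It lowers neither $\rex$ nor the branch-width.

\end{document}
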